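# From One Clock to Many: The Exact Cost of Learning to Price a Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

In the **pool** model of dynamic pricing, $n$ unit-demand customers check the price at Poisson times and leave once they buy. Published regret bounds assume that everyone checks at one known rate, that inventory is unlimited, and that nobody joins the pool. We determine the cost of learning when each customer has her own valuation and her own rate, both *arbitrary and unknown*. With prices in $[0,1]$ and $m=\lfloor\alpha n\rfloor$ units to sell, for any fixed $\alpha\in(0,1]$, the minimax regret is
$$\left(\frac{2\pi^2}{3}+o(1)\right)\frac{m}{(\log\log n)^2}.$$
With $k$ prices and unlimited inventory, it is $n(\log n)^{-1/(k-1)+o(1)}$. We also find where learning breaks down. An unknown stream of new customers leaves even the leading constant unchanged if inventory is unlimited, but makes the regret *linear* if $\alpha\le 1/2$.

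## 1 Introduction

Consider a retailer who launches a product for one season. Some shoppers look at its price every hour, and others once a month. The retailer would like to try a deep discount early, since the response shows how much of the season to reserve for low prices. But frequent visitors will notice even a brief discount, and many of them would have paid more.

The **pool** model of [Cui et al., 2023] captures this irreversibility. A fixed population monitors the price at Poisson times, and each customer buys at most once. For $k$ prices and one known monitoring rate, that work proves a regret bound of $\tilde O(k^{3/4}n^{3/4})$, improved to $\tilde O(k^{2/3}n^{2/3})$ in its later version. It raises four questions, concerning lower bounds, an unknown rate, finite inventory, and new arrivals.

A single known rate is a strong assumption. It means that a short experiment at a price reveals how sales at that price would evolve over the whole season. In retail data, monitoring behavior varies widely and is related to price sensitivity [Moon et al., 2018]. We therefore study the four questions with *no assumption on the rates*.

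It is not obvious that learning is then possible. Slow customers call for long experiments, while arbitrarily fast customers can exploit an experiment of any length. We show that each effect costs one logarithm. A low price must be tested for about $1/\log n$ units of time. To reach it without giving much away, the seller must descend through the higher prices on ever shorter time scales, and only about $\log\log n$ scales lie between $1$ and $1/\log n$.

### 1.1 Our Contribution

1. **The Exact Minimax Regret.** We determine the regret, including its leading constant, for every inventory level proportional to $n$.

   a) **An Optimal Policy.** Our policy runs a rapid markdown at a random speed and extrapolates the demand at each price. It stops exploring once the remaining stock is needed at higher prices; see Theorem 3.1.

   b) **A Matching Lower Bound.** We force every good policy to make such a descent, and we build a population on which every descent is costly; see Theorem 4.1. Losing at most $\varepsilon$ per unit in the worst case thus requires a pool of size $\exp\exp(\Theta(\varepsilon^{-1/2}))$.

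2. **The Role of the Number of Prices.** With $k$ prices, the regret is $n(\log n)^{-1/(k-1)}$ up to a factor $O((\log\log n)^{1/(k-1)})$. Each additional price changes the *exponent*.

3. **The Limit of Learnability.** Finite inventory and new arrivals can each be handled without raising the regret. Together they can rule out sublinear regret; see Theorem 5.1.

### 1.2 Literature Review

**Learning in Streams and Pools.** When each customer is seen once [Gallego and van Ryzin, 1994], the regret per customer decays polynomially, with or without an inventory constraint [Kleinberg and Leighton, 2003, Besbes and Zeevi, 2009, Babaioff et al., 2015]. The same holds under Bass diffusion [Agrawal et al., 2021]. The closest work to ours is [Cui et al., 2023]. From it we take the model, the benchmark, the optimality and concavity of markdowns, and the idea of debiasing the sales at one price using those at higher prices. Its estimator needs the common rate. Our lower bounds use unequal rates and do not apply to that special case.

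**Extrapolation.** Predicting future first purchases resembles predicting unseen species [Good and Toulmin, 1956], where the feasible extrapolation factor is logarithmic in the sample size [Orlitsky et al., 2016]. [Polyanskiy and Wu, 2019] study such problems by complex analysis and two-point arguments. Lemma 3.2 is a sup-norm form of the power law that [Brown and Grabovsky, 2024] established for completely monotone functions. These ideas account for our first logarithm. The second logarithm, the constant, and the dependence on $k$ arise from pricing.

**Other Techniques.** Randomly shifted geometric scales are a standard device in online algorithms [Kao et al., 1996]. Our stopping rule is in the spirit of the protection levels of [Littlewood, 1972].

## 2 Model and Preliminaries

Time runs over $[0,1]$. The price set $P$ is either $[0,1]$ or a fixed set $\{p_1>\dots>p_k\}\subset(0,1]$ with $k\ge2$. An *instance* $\mathcal I$ gives each customer $j\in[n]$ a valuation $v_j\in P$ and a rate $\lambda_j\in[0,\infty)$. She visits according to an independent Poisson process of rate $\lambda_j$. At the first visit with price at most $v_j$, she buys and leaves.

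The seller has $m=\lfloor\alpha n\rfloor$ units, where $\alpha\in(0,1]$ is fixed. Thus $\alpha=1$ means unlimited inventory. For the analysis, we let purchases continue after a stock-out, unpaid and unobserved. The word *demand* includes these purchases.

**Policy.** The seller knows only $n$, $m$ and $P$. A policy $X$ sets the price $X_t$ as a measurable function of $t$, a random seed, and the sale times before $t$. Its expected revenue is $\mathrm{Rev}(X,\mathcal I)$. A *path* is a deterministic price trajectory, and $\mathrm{OPT}(\mathcal I)$ is the supremum of the expected revenue over paths.

**Definition 2.1 (Regret).** Let $\mathrm{Regret}(X)=\sup_{\mathcal I}\{\mathrm{OPT}(\mathcal I)-\mathrm{Rev}(X,\mathcal I)\}$ and $\mathrm{Regret}^*=\inf_X\mathrm{Regret}(X)$.

Throughout, $n$ is large, logarithms are natural, and $B:=\log\log n$.

### 2.1 Revenue Under Known Demand

In this subsection inventory is unlimited. Let $f_j(x)$ be the expected payment of customer $j$ under a path $x$, and let $F=\sum_jf_j$. Write $F^*$ for the supremum of $F$ over paths of length at most $1$.

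The *schedule* of a path is the measure $w$ recording the time spent at each price. We write $w(p)=w([0,p])$, and $|w|$ for the total mass. We identify $w$ with the *markdown* (non-increasing path) that has this schedule.

**Lemma 2.2 (Markdowns).** *If $x$ has schedule $w$, then for $p<v_j$, customer $j$ buys at a price above $p$ with probability at most $1-e^{-\lambda_j(w(v_j)-w(p))}$. Equality holds for the markdown. Hence*
$$f_j(x)\le f_j(w)=\int_0^{v_j}\left(1-e^{-\lambda_j(w(v_j)-w(p))}\right)dp,$$
*and $f_j(w)$ is concave in $w$.*

*Proof.* Such a purchase requires a visit while the price is in $(p,v_j]$. Under a markdown, such a visit also suffices. ∎

We call the expected surplus that a markdown $u$ leaves to a customer her *leakage*:
$$\ell_u(v,\lambda)=\int_0^v\left(e^{-\lambda(u(v)-u(p))}-e^{-\lambda u(v)}\right)dp. \tag{1}$$
Equivalently, $\ell_u(v_j,\lambda_j)=v_j(1-e^{-\lambda_ju(v_j)})-f_j(u)$.

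**Lemma 2.3 (Leakage).** *(a) Inserting a segment into a path lowers $f_j$ by at most the expected surplus of customer $j$ during that segment. (b) If an initial segment of $x$ has schedule $u$, then $v_j-f_j(x)\ge\ell_u(v_j,\lambda_j)$.*

*Proof.* For (a), couple her visits outside the segment. Her payment changes only if she buys in the segment, and her original payment was at most $v_j$. For (b), $v_j-f_j(x)$ is at least her expected surplus in the initial segment. By Lemma 2.2, the markdown $u$ minimizes this surplus. ∎

For a set $J$ of customers, define the *clearing time*
$$\chi(J)=\sum_v \frac1{\min\{\lambda_j:j\in J,\ v_j=v\}},$$
where the sum is over the distinct valuations in $J$.

**Lemma 2.4 (Clearing).** *For every path $x$ of length at most $1$ and every $\tau\in(0,1)$,*
$$F^*-F(x)\ge\left(1-e^{-\tau/\chi(J)}\right)\sum_{j\in J}(v_j-f_j(x))-\tau n.$$

*Proof.* Let $w$ be the schedule of $x$. Let $w_0$ be the probability measure on the valuations in $J$ with weights proportional to the terms of $\chi(J)$. Put $w'=(1-\tau)w+\tau w_0$. Since $e^{-(1-\tau)y}\le e^{-y}+\tau$ for $y\ge0$, Lemma 2.2 gives
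$$v_j-f_j(w')\le\rho_j(v_j-f_j(x))+\tau,$$
where $\rho_j=e^{-\tau/\chi(J)}$ on $J$ and $\rho_j=1$ elsewhere. Sum over $j$. ∎

### 2.2 Adaptive Policies

Let $A_v(t)$ be the time in $[0,t]$ during which the price is at most $v$. Extend the price by $0$ after time $1$. The *threshold* $T_j$ is the value of $A_{v_j}$ when customer $j$ buys, with $T_j=\infty$ if $\lambda_j=0$.

**Lemma 2.5 (Thresholds).** *Under any policy, the $T_j$ are independent exponential variables with rates $\lambda_j$, independent of the seed. Almost surely, customer $j$ buys when $A_{v_j}$ first reaches $T_j$.*

*Proof.* Point processes with no common jumps and with continuous, unbounded compensators become independent unit Poisson processes when each is run on the clock of its compensator [Brown and Nair, 1988]. Given the seed, apply this to the visits of each customer at acceptable prices, whose compensator is $\lambda_jA_{v_j}$. The second claim holds because the times at which $A_{v_j}$ is constant on a left neighborhood form a predictable set of $dA_{v_j}$-measure zero. ∎

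Below, $F(X)$ denotes the function $F$ evaluated at the realized path.

**Lemma 2.6 (Fluid Approximation).** *With unlimited inventory and $K$ distinct valuations, $|\mathrm{Rev}(X,\mathcal I)-\mathbb EF(X)|\le(K\sum_j\lambda_j)^{1/2}$.*

*Proof.* The expected payment of $j$ is $\mathbb E\int_0^1X_t\lambda_j\mathbf 1(T_j\ge A_{v_j}(t))\,dA_{v_j}(t)$. Replacing the indicator by $e^{-\lambda_jA_{v_j}(t)}$ gives $\mathbb Ef_j(X)$. For the customers of one valuation, the total difference is therefore at most
$$\int_0^1\mathbb E\Big|\sum_j\lambda_j\big(\mathbf 1(T_j\ge a)-e^{-\lambda_ja}\big)\Big|\,da\le\Big(\int_0^1\sum_j\lambda_j^2e^{-\lambda_ja}\,da\Big)^{1/2}\le\Big(\sum_j\lambda_j\Big)^{1/2}.$$
Sum over valuations and apply Cauchy–Schwarz. ∎

## 3 An Optimal Adaptive Policy

**Theorem 3.1 (Regret Upper Bound).**

*(a) If $P=[0,1]$, then $\mathrm{Regret}^*\le(2\pi^2/3+o(1))\,m/B^2$.*

*(b) If $|P|=k$ and $\alpha=1$, then $\mathrm{Regret}^*=O\big(n(B/\log n)^{1/(k-1)}\big)$, with a constant depending on $P$.*

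### 3.1 Extrapolating and Debiasing the Demand

Let $\mathcal C$ consist of the functions $az+\int(1-e^{-\lambda z})\,\nu(d\lambda)$, where $a\in[0,1]$ and $\nu$ is a measure on $[0,\infty)$ of mass at most $1$. The linear term is needed only in Section 5.

**Lemma 3.2 (Extrapolation).** *Let $s,\epsilon\in(0,1]$. If $D,\hat D\in\mathcal C$ differ by at most $\epsilon$ on $[0,s]$, then they differ by at most $15\epsilon^{s/\pi}$ on $[0,2]$.*

*Proof.* The function $h(z)=(D(z)-\hat D(z))/(1+z)$ is analytic and bounded by $5$ on $\mathrm{Re}\,z>0$. The two-constants theorem [Ransford, 1995] gives $|h(z)|\le\epsilon^{\omega}5^{1-\omega}$, where $\omega$ is the harmonic measure of $[0,s]$ at $z$ in the half-plane slit along $[0,s]$. The map $z\mapsto\sqrt{z^2-s^2}$ sends this domain to the half-plane and the slit to $[-is,is]$. So $\omega=\frac2\pi\arcsin(s/z)\ge s/\pi$ for $s<z\le2$. ∎

Suppose the policy uses only prices $p_1>\dots>p_K>0$, where $K\le\log n$, and put $p_{K+1}=0$. Rounding valuations down to these levels does not change anyone's behavior. With rounded valuations, and with $w_i$ denoting the mass of $w$ at $p_i$, define
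$$G_i(z)=\frac1n\sum_{j:v_j=p_i}(1-e^{-\lambda_jz}),\qquad N_l(w)=\sum_{i\le l}G_i(w_i+\dots+w_l).$$
Then $F(w)=n\sum_l(p_l-p_{l+1})N_l(w)$.

Let $\mathcal E$ be the event that
$$\left|\tfrac1n\#\{j:v_j=p_i,\ T_j\le z\}-G_i(z)\right|\le n^{-2/5}\quad\text{for all } i,z.$$
Hoeffding's inequality at $n$ quantiles of each $G_i$, together with monotonicity, gives $\mathbb P(\mathcal E)\ge1-1/n$. So the complement of $\mathcal E$ adds at most $1$ to the regret.

On $\mathcal E$, consider any realized path with $O(K)$ constant pieces. By Lemma 2.5, its demand in each time interval, and its revenue ignoring stock-outs, are within $n^{2/3}$ of the expected values for that path taken as deterministic.

A *sweep* is a markdown that holds each $p_i$ for a time $t_i\ge s$, where $s$ is chosen below. If stage $i$ lasted for time $z$, its expected demand divided by $n$ would be
$$D_i(z)=\sum_{h\le i}\big[G_h(t_h+\dots+t_{i-1}+z)-G_h(t_h+\dots+t_{i-1})\big].$$
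This function lies in $\mathcal C$. With $D_0\equiv0$, we have
$$G_i(z)=D_i(z)-D_{i-1}(t_{i-1}+z)+D_{i-1}(t_{i-1}). \tag{2}$$

Fix a sequence that is dense in $\mathcal C$ for the uniform norm on $[0,2]$. Let $\hat D_i$ be its first member that is within $2n^{-1/3}$, on $[0,s]$, of the cumulative sales in stage $i$ divided by $n$. If there is none, take zero. Define $\hat G_i$ by substituting these estimates into (2). On $\mathcal E$, Lemma 3.2 with $\epsilon=3n^{-1/3}$ gives
$$\sup_{[0,1]}|\hat G_i-G_i|\le135\,n^{-s/10}. \tag{3}$$

### 3.2 A Randomized Sweep

For $P=[0,1]$, set
$$K=\lceil B^3\rceil,\qquad p_i=\frac{K+1-i}{K},\qquad s=\frac{B^2}{\log n},\qquad\gamma=\frac{B-22\log B}{2}.$$
Draw $\xi$ uniformly from $[0,\gamma]$, and let $u$ be the sweep with
$$u(p_i)=B^{-11}e^{-\xi-\gamma(1-p_i)},\qquad i\in[K].$$
Its length is at most $B^{-11}$. Every stage has length $t_i\ge B^{-11}e^{-2\gamma}(1-e^{-\gamma/K})\ge B^6s$. The error in (3) is $O(e^{-B^2/10})$.

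The constant in our results comes from Frullani's integral:
$$\kappa(d):=\int_0^\infty\left(e^{-\rho(1-e^{-d})}-e^{-\rho}\right)\frac{d\rho}\rho=-\log(1-e^{-d}),\qquad\int_0^\infty\kappa=\frac{\pi^2}6. \tag{4}$$

**Lemma 3.3 (Leakage of the Sweep).** *For every grid valuation $v$ and every $\lambda$, we have $\mathbb E\,\ell_u(v,\lambda)\le\pi^2/(6\gamma^2)$.*

*Proof.* Assume $\lambda>0$ and let $\rho=\lambda u(v)$. Then $\log\rho$ is uniform on an interval of length $\gamma$. Also $u(p)\le u(v)e^{-\gamma(v-p)}$ for all $p<v$. So (1) gives $\mathbb E\,\ell_u\le\gamma^{-1}\int_0^v\kappa(\gamma(v-p))\,dp$, and (4) completes the proof. ∎

### 3.3 Protecting the Inventory

A full sweep might sell the whole stock to fast customers with low valuations. The seller must decide when to stop without knowing the demand at lower prices.

Let $\Pi_l(w)=\frac1K\sum_{h\le l}N_h(w)$, and let $\Pi_l^*$ be its maximum over $|w|\le1$. For $w$ supported on $p_1,\dots,p_l$, the quantity $n\Pi_l(w)$ is the expected profit at unit cost $p_{l+1}$. It involves only $G_1,\dots,G_l$.

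**Lemma 3.4 (Upper Bound on OPT).** *For every $l\in[K]$, we have $\mathrm{OPT}(\mathcal I)\le p_{l+1}m+n\Pi_l^*+n/K$.*

*Proof.* The revenue of a path is at most $p_{l+1}m+\sum_j(R_j-p_{l+1})^+$, where $R_j$ is the payment of $j$ under unlimited inventory. Round the path down to multiples of $1/K$. A customer whose purchase time changes now pays more than her valuation minus $1/K$. So every $R_j$ falls by at most $1/K$. Now apply Lemma 2.2. ∎

Let $w^0=0$. Let $w^l$ maximize the estimate of $\Pi_l$ over schedules on $p_1,\dots,p_l$ of mass at most $1-B^{-11}$. By concavity and (3), on $\mathcal E$,
$$\Pi_l(w^l)\ge\Pi_l^*-2B^{-11}. \tag{5}$$

The policy maintains a *plan* $w$, which it would follow if it stopped exploring now. At time $t$ it projects its total demand, divided by $n$, as
$$Y=\frac{\text{sales so far}}n+\Big(\sum_i\big[\hat G_i(A_{p_i}(t)+w(p_i))-\hat G_i(A_{p_i}(t))\big]\Big)^+,$$
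where the sum is over the completed stages.

> **Algorithm 1: Sweep-then-Earn**
>
> *Learning phase.* Draw $\xi$. For $l=1,\dots,K$, do the following, ending the phase as soon as $Y\ge m/n$.
>
> 1. Post $p_l$ for time $t_l$, with plan $w^{l-1}$.
> 2. Compute $\hat G_l$ and $w^l$. Move the plan along the segment from $w^{l-1}$ to $w^l$. This takes no selling time.
>
> *Earning phase.* Run the current plan. Post any price in the time left over.

*Proof of Theorem 3.1(a).* Work on $\mathcal E$. Suppose learning ends in round $l$ with plan $w$, after an initial part $u'$ of the sweep.

**The plan is nearly optimal.** Since $0\le\Pi_l-\Pi_{l-1}\le1/K$, (5) shows that both $w^{l-1}$ and $w^l$ maximize $\Pi_l$ up to $O(1/K)$. By concavity, so does $w$. Apply Lemma 2.3(a) to the first $l$ valuation groups, with prices and valuations lowered by $p_{l+1}$. At unit cost $p_{l+1}$, the path "$u'$, then $w$" has expected profit at least
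$$n\Pi_l^*-\sum_j\ell_{u'}(v_j,\lambda_j)-O(n/K).$$

The projection $Y$ starts at $0$ and is continuous apart from jumps of $1/n$. So either $nY\in[m,m+1]$ at the end of learning, or $nY<m$ and $p_{l+1}=0$. By (3), both the expected and the realized demand of the path are within $O(n/K)$ of $nY$. Its revenue therefore exceeds its profit by at least $p_{l+1}m-O(n/K)$, and a stock-out costs $O(n/K)$. By Lemma 3.4, the realized revenue is at least
$$\mathrm{OPT}(\mathcal I)-\sum_j\ell_{u'}(v_j,\lambda_j)-O(n/B^3). \tag{6}$$

**At most about $m$ customers matter for leakage.** Call a customer *fast* if $\lambda_j\ge B^8$. Every other customer has leakage at most $\lambda_j|u|\le B^{-3}$. Let $l^*\in[K]$ be the least index such that more than $m+n/B$ fast customers have valuation at least $p_{l^*}$. If there is none, let $l^*=K+1$.

We claim that $l\le l^*$. Otherwise round $l^*$ was completed with $Y<m/n$. Apply Lemma 2.4 to the first $l^*$ groups, with prices and valuations lowered by $p_{l^*+1}$. Take $x=w^{l^*}$, let $J$ be the fast customers in these groups, and let $\tau=K/B^8\ge\chi(J)$. Each lowered valuation is at least $1/K$. With (5), the expected number of members of $J$ who do not buy under $w^{l^*}$ is therefore $O(K\tau n)=O(n/B^2)$. Running the sweep first only increases demand. So $nY\ge m+n/B-O(n/B^2)>m$, a contradiction.

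Thus a fast customer has positive leakage only if her valuation exceeds $p_{l^*}$. Such customers form a deterministic set of size at most $m+n/B$. Since $\ell_{u'}\le\ell_u$, Lemma 3.3 and (6) bound the regret by
$$\left(m+\frac nB\right)\frac{\pi^2}{6\gamma^2}+O\left(\frac n{B^3}\right)=\left(\frac{2\pi^2}3+o(1)\right)\frac m{B^2}.\qquad∎$$

### 3.4 The Case of $k$ Price Levels

*Proof of Theorem 3.1(b).* Use Section 3.1 with $K=k$, and set
$$s=\frac{10B}{\log n},\qquad\theta=s^{1/(k-1)},\qquad M=2+\frac2{p_1-p_2}.$$
The error in (3) is $O(\theta)$. Post $p_1$ in blocks of length $\theta$ until a block has at most $M\theta n$ sales. This takes time $t_1\le1/M+\theta\le1/2$. Complete the sweep $u$ with $t_i=\theta^{i-1}$ for $i\ge2$.

Let $t_0=(t_1-2\theta)^+$, so that $|u|-t_0\le4\theta$. Choose $w$ to maximize the estimate of $F$ subject to $w_1\ge t_0$ and $|w|\le1-4\theta$. After the sweep, run $w$ with its first $t_0$ units of time omitted.

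On $\mathcal E$, concavity gives $G_1'(t_1)\le M+1$, and $G_1'\ge M-1$ on $[0,t_0)$. It follows that an optimal schedule $w^*$ has $w_1^*\ge t_0$. Otherwise, move $w^*$ toward the unit mass at $p_1$. The term $(p_1-p_2)G_1(w_1)$ of $F/n$ rises at rate at least $(p_1-p_2)(M-1)/2>1$. The other terms, by concavity, fall at total rate at most $1$.

Hence $(1-8\theta)w^*$, with mass $8\theta t_0$ added at $p_1$, is feasible. This gives $F(w)\ge F^*-O(\theta n)$.

Our path is $w$ with the rest of the sweep inserted at time $t_0$. By Lemma 2.3(a), it remains to bound the leakage. Customers with valuation $p_1$ contribute at most $nG_1'(t_1)u(p_2)=O(\theta n)$ in total. For $1<i<k$,
$$\ell_u(p_i,\lambda)\le e^{-\lambda t_i}\lambda u(p_{i+1})\le u(p_{i+1})/t_i\le2\theta.$$
Customers with valuation $p_k$ have no leakage. ∎

## 4 Lower Bounds

**Theorem 4.1 (Regret Lower Bound).**

*(a) If $P=[0,1]$, then $\mathrm{Regret}^*\ge(2\pi^2/3-o(1))\,m/B^2$.*

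*(b) If $|P|=k$ and $\alpha=1$, then $\mathrm{Regret}^*=\Omega\big(n(\log n)^{-1/(k-1)}\big)$, with a constant depending on $P$.*

Giving rate zero to all but $m$ customers makes the inventory irrelevant, and $\log\log m\sim B$. So we assume $\alpha=1$ in this section.

### 4.1 Two Populations That Look Alike

Let $\Phi(z)=z^4(1+z)^{-5}e^{-1/z}$. Note that $\Phi'>0$ on $(0,1]$.

**Lemma 4.2 (Twin Populations).** *There are distributions $\mu_\pm$ on $(0,\infty)$ with finite means, and a constant $c_0>0$, such that the functions $G_\pm(z)=\int(1-e^{-\lambda z})\,d\mu_\pm$ satisfy $G_--G_+=c_0\Phi$.*

*Proof.* On $\mathrm{Re}\,z>0$ we have $|e^{-1/z}|\le1$, so $\Phi$ and $\Phi''$ are $O(1/|1+z|)$. By the Paley–Wiener theorem [Rudin, 1987], an analytic function on this half-plane with uniformly bounded $L^2$ norms on vertical lines is the Laplace transform of a function in $L^2(0,\infty)$. Hence $\Phi$ is the transform of a real $\phi$ with $\phi,\lambda^2\phi\in L^2$.

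Cauchy–Schwarz gives $\int(1+\lambda)|\phi|<\infty$, and $\int\phi=\Phi(0+)=0$. Normalize the positive and negative parts of $\phi$ to obtain $\mu_+$ and $\mu_-$. ∎

### 4.2 Forcing a Rapid Descent

Fix $k\ge2$, a constant $\eta\in(0,1/k)$, and prices $\max P=p_1>\dots>p_k\ge q>0$ in $P$. Let $\mathcal W$ be a possibly empty set of at most $(1-k\eta)n$ customers. Assume that it has at most $n^{o(1)}$ distinct valuations, that its rates are at most $n^{o(1)}$, and that $\chi(\mathcal W)\to0$.

**Proposition 4.3 (Forced Descent).** *Suppose $\mathrm{Regret}(X)\le rn$, where $(\log n)^{-2}\le r\to0$. There are a constant $C$ and a random instance containing $\mathcal W$ such that:*

*(i) $\mathbb E[F^*-F(X)]\le\mathrm{Regret}(X)+n^{2/3}$;*

*(ii) with probability at least $1-2\eta$, the schedule $u$ of $X$ on $[0,1/2]$ satisfies*
$$u(q)\ge1/\log n\qquad\text{and}\qquad u(p_k)\le Cr^{k-1}.$$

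*Proof.* We define two random instances, labeled $+$ and $-$, and prove the claim for the first. Besides $\mathcal W$, they contain the following groups.

- The *top* group has $\lfloor\eta_Hn\rfloor$ customers with valuation $p_1$ and rate $1$.
- The *hidden* group has $\lfloor\eta_Ln\rfloor$ customers with valuation $q$ and rates drawn independently from $\mu_\pm$.
- For $1<i<k$, *rung* $i$ has $\lfloor\eta n\rfloor$ customers with valuation $p_i$ and rate $1/b_i$.

Everyone else has rate zero. Here $\eta_H+\eta_L=\eta$ and $b_i=C_1r(C_2r)^{i-2}$, with constants chosen below.

In both instances, (i) follows from Lemma 2.6, whose error has expectation $n^{1/2+o(1)}$. In particular, $\Gamma:=(F^*-F(X))/n\ge0$ satisfies $\mathbb E_\pm\Gamma\le2r$.

**Step 1: the two instances require different paths.** For a path $x$ on $[0,1]$, let
$$\Psi_\pm(x)=\eta_H\int_0^1x_te^{-t}\,dt+\eta_Lq\,G_\pm(A_q(1)).$$
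Let $x^t$ post $p_1$ until time $t$ and $q$ afterwards. Then
$$\frac d{dt}\Psi_\pm(x^t)=\eta_H(p_1-q)e^{-t}-\eta_Lq\,G'_\pm(1-t),$$
which is strictly decreasing. Since $G_-'(1/2)>G_+'(1/2)$, we can fix $\eta_H,\eta_L>0$ so that the maximizers over $[0,1]$ satisfy $t_-<1/2<t_+$.

Fix a sign and write $t^*$ for its maximizer. Let $nV$ be the sum of the valuations in $J$, the union of $\mathcal W$ and the rungs. The uniform law of large numbers for the hidden rates gives $F(X)/n\le\Psi(X)+V+o_{\mathbb P}(1)$. Lemma 2.4 with $\tau=\sqrt{\chi(J)}$ gives $F^*/n\ge\Psi(x^{t^*})+V-o_{\mathbb P}(1)$, which is immediate if $J$ is empty. Hence $\Psi(x^{t^*})-\Psi(X)\le o_{\mathbb P}(1)$.

Concavity of $G$ and the optimality condition at $t^*$, which is one-sided at an endpoint, give
$$\eta_Lq\,[G(1-t^*)-G(a)]\ge\eta_H(p_1-q)e^{-t^*}(1-t^*-a)\quad\text{for }a\in[0,1].$$
Taking $a=A_q(1)$, we obtain
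$$\begin{aligned}\frac{\Psi(x^{t^*})-\Psi(X)}{\eta_H}&\ge\int_0^1\Big[(x_t^{t^*}-X_t)e^{-t}+(p_1-q)e^{-t^*}\big(\mathbf 1(t>t^*)-\mathbf 1(X_t\le q)\big)\Big]dt\\&\ge\frac1e\int_0^{t^*}(t^*-t)(p_1-X_t)\,dt+\frac{p_1-q}e\int_{t^*}^1(t-t^*)\mathbf 1(X_t>q)\,dt.\end{aligned}$$
The second inequality holds pointwise in each of the four cases determined by the two indicators. Both integrals in the last line therefore tend to zero in probability. With probability $1-o(1)$,
$$u(q)\ge\frac{1/2-t_-}4\ \text{ under }-,\qquad\int_{1/2}^1(X_t-p_2)^+dt\ge\frac{(p_1-p_2)(t_+-1/2)}4\ \text{ under }+. \tag{7}$$

**Step 2: the low price is tested under $+$ as well.** Let $s=1/\log n$. By Lemma 2.5, the event $\{u(q)\ge s\}$ is determined by the seed, the thresholds outside the hidden group, and the variables $\min(T_j,s)$ for hidden $j$. Only the last of these have different laws under $+$ and $-$.

Since $\Phi$ increases on $[0,s]$, each such variable contributes $c_0\Phi(s)$ to the total variation distance. The sum is at most $c_0n\Phi(s)\le c_0s^4\to0$. By (7), $\mathbb P_+(u(q)\ge s)\to1$.

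From now on we work under $+$, on the event where $u(q)\ge s$, the second bound in (7) holds, and $\Gamma\le2r/\eta$. By Markov's inequality, this event has probability at least $1-2\eta$.

**Step 3: the descent is short.** Let $w$ be the schedule of $X$ on $[0,1]$. A top customer buys above $p$ with probability $\int_0^1\mathbf 1(X_t>p)e^{-t}dt$ under the path $X$. Under the markdown $w$, this probability is $\int_0^1\mathbf 1(X_t>p)e^{-t+A_p(t)}dt$. Integrating the difference over $p\ge p_2$ and $t\ge1/2$ gives
$$f_j(w)-f_j(X)\ge\frac{u(p_2)}e\int_{1/2}^1(X_t-p_2)^+dt.$$
Every other customer also pays at least as much under $w$. By (7), $\Gamma$ is therefore at least a positive constant times $u(p_2)$. This constant does not depend on $C_1$ or $C_2$, so we can fix $C_1$ to ensure $u(p_2)\le C_1r=b_2$.

**Step 4: it accelerates at each rung.** Suppose $u(p_i)\le b_i$ for some $1<i<k$. Then (1) gives
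$$\ell_u(p_i,1/b_i)\ge\frac{p_i-p_{i+1}}e\cdot\frac{u(p_{i+1})}{b_i}.$$
Apply Lemma 2.4 to rung $i$ with $\tau=b_i$, and use Lemma 2.3(b). This yields
$$\frac\eta4\,\ell_u(p_i,1/b_i)\le\Gamma+b_i\le(2/\eta+C_1)r.$$
For a suitable constant $C_2$, we conclude that $u(p_{i+1})\le C_2rb_i=b_{i+1}$. Induction gives (ii). ∎

*Proof of Theorem 4.1(b).* Take $X$ within $1$ of minimax, and let $r=\max\{\mathrm{Regret}(X)/n,(\log n)^{-2}\}$. By Theorem 3.1, $r\to0$. Proposition 4.3 with $q=p_k$ and $\mathcal W=\emptyset$ gives $1/\log n\le Cr^{k-1}$. In particular $r>(\log n)^{-2}$, and the bound follows. ∎

### 4.3 Every Descent Is Costly

Now let $P=[0,1]$. Fix $\eta<1/6$, and take $k=6$, $p_i=1-(i-1)\eta$ and $q=\eta$. By Theorem 3.1, it suffices to consider policies with regret at most $rn$, where $r=7/B^2$. On the event in Proposition 4.3(ii), the non-decreasing function $y(v)=\log u(v)$ satisfies
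$$y(q)\ge-B,\qquad y(p_6)\le-9\log B. \tag{8}$$

We place customers along a band that every such function must cross. Fix a large constant $M$ and let $W=M^2$. Let $d$ be the affine function with $d(q)=-B-W$ and $d(p_6)=-9\log B$. Its slope is $\beta\sim B/(1-6\eta)$. Define
$$\mathcal R=\{(v,z):q\le v\le p_6,\ -M\le z-d(v)\le W+M\}.$$
The point $(v,z)$ represents valuation $v$ and rate $e^{-z}$.

Let $\kappa_M$ be the integral defining $\kappa$ in (4), restricted to $\rho\in[e^{-M},e^M]$. It is convex and decreasing, as the integrand is for each $\rho$. It increases to $\kappa$ as $M\to\infty$.

**Lemma 4.4 (Crossing).** *Every schedule satisfying (8) has*
$$\iint_{\mathcal R}\ell_u(v,e^{-z})\,dz\,dv\ge(1-\eta)^2\,\frac{4W}{\beta^2}\int_0^{\eta W/4}\kappa_M.$$

*Proof.* Within $[q,p_6]$, define $a$ and $L$ by
$$a=\sup\{v:y(v)\ge d(v)+W\},\qquad a+L=\inf\{v\ge a:y(v)\le d(v)\}.$$
Both sets are non-empty by (8). Monotonicity of $y$ gives $y(a)\ge d(a)+W$ and $y(a+L)\le d(a+L)$. Thus
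$$0\le y(a+L)-y(a)\le\beta L-W.$$
Put $\sigma=\max\{\beta-W/L,\ \beta/4\}$. Then $y$ rises by at most $\sigma L$ on $[a,a+L]$. Since $0<W/L\le\beta$, we also have
$$L/\sigma\ge4W/\beta^2,\qquad L\sigma\ge W/4. \tag{9}$$

For $a<v<a+L$ we have $0<y(v)-d(v)<W$. So $\mathcal R$ contains every $(v,z)$ with $|z-y(v)|\le M$. Substituting $\rho=e^{y(v)-z}$ and $h=v-p$ in (1), we see that the double integral is at least
$$\int_0^{\eta L}\int_{a+h}^{a+L}\kappa_M\big(y(v)-y(v-h)\big)\,dv\,dh.$$
For each $h$,
$$\int_{a+h}^{a+L}\big(y(v)-y(v-h)\big)\,dv=\int_{a+L-h}^{a+L}y-\int_a^{a+h}y\le h\sigma L.$$
By Jensen's inequality, the inner integral is at least $(1-\eta)L\,\kappa_M(h\sigma/(1-\eta))$. Integrate over $h$ and use (9). ∎

*Proof of Theorem 4.1(a).* Divide the bounding rectangle of $\mathcal R$ into $N\times N$ equal cells, where $N=\lceil B^4\rceil$. There are $\Omega(N^2/B)$ cells that meet $\mathcal R$, and their total area is $(1+o(1))|\mathcal R|$. Form $\mathcal W$ by placing equally many customers at the center of each, with $(1-6\eta-o(1))n$ customers in all. Their rates lie between $\Omega(B^9)$ and $O(\log n)$, so $\chi(\mathcal W)=O(B^{-5})$. Hence Proposition 4.3 applies.

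By the identity after (1), $\ell_u$ is a difference of two $[0,1]$-valued functions, each non-decreasing in $v$ and in $\lambda$. The oscillations of such a function over the cells telescope along diagonals, so they sum to at most $2N$. Passing from the integral to the cell centers therefore changes the average by $O(B/N)=O(B^{-3})$, uniformly in $u$.

Since $|\mathcal R|=(1-6\eta)(W+2M)$, Lemma 4.4 shows that under (8) the average leakage over $\mathcal W$ is at least $(c_{\eta,M}-o(1))/B^2$, where
$$c_{\eta,M}=(1-\eta)^2(1-6\eta)\,\frac{4W}{W+2M}\int_0^{\eta W/4}\kappa_M.$$
Apply Lemma 2.4 with $J=\mathcal W$ and $\tau=B^{-3}$, followed by Lemma 2.3(b). Since $F^*-F(X)$ is never negative, Proposition 4.3 gives
$$\mathrm{Regret}(X)\ge\big((1-2\eta)(1-6\eta)\,c_{\eta,M}-o(1)\big)\frac n{B^2}.$$
Let $n\to\infty$, then $M\to\infty$, then $\eta\to0$. By (4), the constant tends to $4\cdot\pi^2/6$. ∎

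## 5 New Arrivals

Now let an unknown subset of the $n$ customers be *newcomers*. A newcomer enters at an independent uniform time in $[0,1]$, as in a Poisson stream conditioned on its size. She sees the price on entry and afterwards monitors it at her rate $\lambda_j$. A newcomer with $\lambda_j=0$ is a classical stream customer, so this model contains both the stream and the pool. We call the other customers *initial*.

**Theorem 5.1 (Regret with New Arrivals).** *Let $P=[0,1]$ and allow newcomers.*

*(a) If $\alpha=1$, then $\mathrm{Regret}^*=(2\pi^2/3+o(1))\,n/B^2$.*

*(b) If $\alpha\le1/2$, then $\mathrm{Regret}^*=\Theta(n)$.*

### 5.1 Unlimited Inventory

*Proof of Theorem 5.1(a).* The lower bound is Theorem 4.1(a). For the upper bound we use the grid and parameters of Section 3.2. As in Lemma 3.4, restricting to the grid costs at most $n/K$.

**Revenue.** Suppose a path spends time $a$ above $v$ and time $b$ in $(p,v]$. A newcomer with valuation $v$ and rate $\lambda$ buys above $p$ with probability at most $b+a(1-e^{-\lambda b})$, with equality for the markdown. So markdowns remain optimal.

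Define $G_i$ from the initial customers as before, and add $z/n$ for each newcomer with valuation $p_i$. Let $H_i(z)=\frac1n\sum(1-e^{-\lambda_jz})$, summed over those newcomers. The revenue formula of Section 3.1 now holds with
$$N_l(w)=\sum_{i\le l}\big[G_i(w_i+\dots+w_l)+(w_1+\dots+w_{i-1})H_i(w_i+\dots+w_l)\big].$$
Scaling $w$ by $1-\tau$ retains at least a fraction $(1-\tau)^2$ of its revenue.

**Learning.** Run the full randomized sweep. Then, for each $i\ge2$, *probe* by posting $p_i,p_1,p_i$ for time $s$ each. Given $\xi$, this path is deterministic, and its length is at most $2B^{-11}$.

For each constant piece, consider the expected demand, divided by $n$, if that piece lasted for time $z$. This function lies in $\mathcal C$, with the linear term accounting for purchases on entry. We observe it on $[0,s]$ to within $n^{-1/3}$, except with probability $O(1/n)$. For initial customers this follows from $\mathcal E$. For newcomers the same Hoeffding argument applies, since their purchase times in this phase are independent given $\xi$. Lemma 3.2 then recovers each function on $[0,2]$ to within $O(e^{-B^2/10})$.

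Let $Q_1,Q_2,Q_3$ be these functions for the three pieces of probe $i$. Demand from valuation $p_1$ does not depend on the price. For groups $2,\dots,i$, the middle piece only adds waiting newcomers. Therefore
$$Q_3(z)=\big[Q_2(s+z)-Q_2(s)\big]+\big[Q_1(s+z)-Q_1(s)-Q_2(z)\big]+s\sum_{h=2}^iH_h(z).$$
This determines $H_2,\dots,H_K$. The right side of (2) now equals $G_i+(t_1+\dots+t_{i-1})H_i$, which determines $G_i$. All errors on $[0,1]$ are $O(e^{-B^2/10}/s)=O(e^{-B})$.

**Earning.** Run a schedule $w$ that maximizes the estimated revenue subject to $|w|\le1-2B^{-11}$. When the estimates are accurate, $F(w)\ge\mathrm{OPT}-O(n/B^3)$.

An initial customer buys during the probes with probability at most $3Ks\lambda_je^{-\lambda_jt_K}\le3Ks/t_K=O(B^{-3})$. By Lemma 2.3(a), the learning phase lowers her $f_j$ by at most $\ell_u(v_j,\lambda_j)+O(B^{-3})$.

A newcomer enters during learning with probability at most $2B^{-11}$. Otherwise, her conditional expected payment is at least $f_j(w)$. Lemma 3.3 completes the proof. ∎

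### 5.2 Finite Inventory

Algorithm 1 interpolates between two good plans, which relies on concavity. The product term in $N_l$ destroys concavity. In the example below, selling nothing to bargain hunters is good, and selling a great deal to them is better. Selling an intermediate amount is worse than either, and the seller must sell that amount to discover whether more of them exist.

*Proof of Theorem 5.1(b).* We ignore the rounding of group sizes, which has effect $O(1)$. Let $\delta=10^{-3}$ and
$$p_1=1,\qquad p_2=\tfrac23,\qquad p_3=\tfrac13+\tfrac{13}{18}\delta,\qquad p_4=\tfrac13.$$
We use two instances, each with $m$ newcomers. Of these, $\delta m$ have valuation $p_1$ and rate $0$, another $\delta m$ have valuation $p_2$ and rate $1$, and the rest have valuation $p_3$ and rate $0$.

A *bargain hunter* is an initial customer with valuation $p_4$. Instance $\mathcal I_0$ has $m/4$ bargain hunters of rate $n^4$. Instance $\mathcal I_1$ has these, and $3m/4$ more of rate $n$. All remaining customers never visit.

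**Indistinguishability.** Let $S$ be the event that every bargain hunter of rate $n^4$ gets a unit. With probability at least $1-1/n$, all their thresholds are smaller than all thresholds of the bargain hunters of rate $n$. In that case the two instances can be coupled to agree until $S$ occurs. So $S$ has probability $\rho+o(1)$ in both, for some $\rho=\rho_n$. Outside $S$, bargain hunters get at most $m/4$ units, except with probability $o(1)$.

**Revenue of a policy.** Let $w_i$ be the time before stock-out with price in $(p_{i+1},p_i]$, and let $t=w_1+w_2$. We measure sales and revenue in units of $m$, and suppress errors that vanish in $L^1$.

Sales on entry in the three price ranges are $\delta w_1$, $2\delta w_2$ and $w_3$. Indeed, for a group of $g$ newcomers, the entry intensity at time $y$ is the number yet to enter divided by $1-y$. It differs from $g$ by at most $\sqrt{g/(1-y)}$ in expectation, and the compensated count has variance at most $g$.

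In the same way, at most $\delta w_1$ customers of valuation $p_2$ ever wait. They return at rate $1$, so their return visits yield at most $\delta w_1w_2\le\delta t^2/4$ sales at prices above $p_3$. The revenue is therefore at most
$$\frac{\text{total sales}}3+\frac\delta3\left(2t+\frac{t^2}4+\frac{13}6w_3\right)+\delta^2. \tag{10}$$
Since $t+w_3\le1$, this never exceeds $\frac13+\frac\delta3\cdot\frac94+\delta^2$.

Suppose bargain hunters get at most a quarter of the stock. If $t>1/3$, then total sales are at most $\frac23+2\delta+\frac14$, and (10) is below $\frac13$. If $t\le1/3$, then $2t+t^2/4\le\frac{25}{12}(1-w_3)$. In both cases the revenue is at most
$$\frac13+\frac\delta3\cdot\frac{25+w_3}{12}+\delta^2. \tag{11}$$

**Case $\rho\ge1/4$.** In $\mathcal I_0$, the constant price $p_3$ earns $\frac13+\frac\delta3\cdot\frac{26}{12}$. The bound (11) always applies, and on $S$ the inventory forces $w_3\le3/4$. So the regret is at least $(\delta/576-\delta^2-o(1))\,m$.

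**Case $\rho<1/4$.** In $\mathcal I_1$, post $p_1$ until time $1/2$, then $p_2$ until time $1-n^{-1/2}$, then $p_4$. This path sells out with probability $1-o(1)$. It earns
$$\frac13+\frac\delta3\left(2+\frac{1-e^{-1/2}}2\right)>\frac13+\frac\delta3\cdot2.196.$$
By (10) on $S$ and (11) outside $S$, the policy earns at most
$$\frac13+\frac\delta3\left(\frac14\cdot\frac94+\frac34\cdot\frac{13}6\right)+\delta^2=\frac13+\frac\delta3\cdot2.1875+\delta^2.$$
So the regret is at least $(\delta/400-\delta^2-o(1))\,m$.

Both bounds are $\Omega(n)$, and the regret never exceeds $n$. ∎

## 6 Future Work

1. **Finite price sets.** Our two bounds differ by a factor $(\log\log n)^{1/(k-1)}$. Closing the gap may require exploring in several rounds.
2. **Moderate pools.** Our results are asymptotic, and $\log\log n$ grows very slowly. Useful guarantees at practical sizes will need side information, such as records of visits that end without a purchase.
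3. **Computation.** We have not analyzed the running time of the curve-fitting step.
4. **Other inventory levels.** We have not treated $m=o(n)$, or new arrivals with $1/2<\alpha<1$.
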